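\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\xmax}{\overline{x}}
\newcommand{\xmin}{\underline{x}}

\begin{document}
\title[Running out of stake]{Running out of stake -- a bottleneck in the mean field Proof of Stake economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how low the total stake of a Proof of Stake blockchain can fall when its miners trade on a centralized exchange. We work in Tang's mean field model, with no short selling and an unbounded token supply whose inflation rate tends to zero. For quadratic transaction costs, equilibria with positive price exist on every horizon $T$, and we find an explicit critical value of the initial total stake. Above it, the total stake is bounded below uniformly in $T$. Below it, if the largest miner is smaller than a second threshold, all these equilibria pass through a bottleneck at an explicit date independent of $T$. We determine the exact asymptotics of the stake at that date as $T\to\infty$; it is of order $T^{-2}$ for linear supply. A sufficiently large miner prevents the bottleneck, and the second threshold is exact when no miner is too small. For power costs of exponent greater than two and an initial stake below the corresponding critical value, Tang's fixed-point equation has no solution with positive stake on long horizons.
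\end{abstract}

\maketitle

\section{Introduction}\label{sc1}

A Proof of Stake (PoS) blockchain is protected by the tokens that its miners lock in the protocol. An attacker needs a fixed fraction of the total stake and can choose when to act, so the smallest value of the total stake over time matters for security. The protocol has a built-in stabilizer: rewards are shared pro rata, so the staking yield explodes as the total stake goes to zero. One expects this to keep the stake away from zero while rewards are being paid.

Tang \cite{Tang26}, building on \cite{Tangsuv,TY23}, proposed a mean field model in which the miners stake tokens and also trade them on a centralized exchange with price impact. He proved well-posedness on short horizons, and observed numerically that the staking ratio increases. The total stake is a denominator in his equations, and it is kept positive by taking the horizon small \cite[Lemma 3.2]{Tang26}.

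The purpose of this paper is to answer the question behind that lemma: \emph{how close to zero does the total stake come in equilibrium, and when?} We have not found this question in the literature. Suppose that there are $K$ miners, with transaction cost $L(x)=\rho x^2$, price impact $\eta$, discount rate $\beta$ and initial price $P_0$. Suppose that the supply $N(t)$ is unbounded and $N'/N\to0$. Put
\begin{equation}\label{eq:const}
\begin{gathered}
k:=\frac{K}{2\rho},\qquad \kappa:=\eta k,\qquad \Gamma_T:=\beta T+\kappa\,(N(T)-N(0)),\\
\Delta:=\frac{kP_0-1-\log (kP_0)}{\kappa}\ \text{ if } kP_0>1,\qquad \Delta:=0\ \text{ otherwise}.
\end{gathered}
\end{equation}
Let $\delta$ be the initial total stake. We show that equilibria with positive price exist on every horizon $T$, and that all of them behave as follows.
\begin{itemize}[itemsep=3pt]
\item If $\delta>\Delta$, the total stake never falls below $\delta-\Delta$.
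\item If $\delta<\Delta$ and the largest initial stake is below a threshold $x_c$, then the minimum of the total stake is asymptotic to $2\pi^2/(\kappa\Gamma_T^2)$ as $T\to\infty$. Identical miners are always below $x_c$. The drop occurs at an explicit date that depends neither on $T$, nor on $\beta$, nor on how the stake is distributed. The stake then recovers.
\item A large enough miner prevents the drop. If the smallest initial stake is not too small, then $x_c$ is the exact threshold.
\end{itemize}
So an equal distribution of stake can be less secure than a concentrated one. Tang also asks for the maximal horizon of his model \cite[Section 5]{Tang26}. For the quartic and octic costs in his experiments, we show that his fixed-point equation has a finite maximal horizon whenever the analogue of $\delta<\Delta$ holds.

Other causes of a loss of stake are known. Chitra \cite{Chitra} studied stake being drawn away by on-chain lending, and Penna and Schneider \cite{PS26} studied the exhaustion of a reward reserve under an exogenous price. In our setting rewards never stop and there is no shock. The papers \cite{Per26,RS21} concern how stake is shared among its holders. Mean field games of trading were studied in \cite{CL18}, and deterministic games in which the players drop out were solved in \cite{FHH,GHS}. In \cite{GHS}, a player with a large enough reserve has shadow price zero, and the same effect lies behind our threshold $x_c$. These games do not have the singular yield that drives our results.

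\medskip
{\bf Organization of the paper}: Section \ref{sc2} sets up the model and solves the problem of one miner. The main theorem is stated and proved in Section \ref{sc3}. Section \ref{sc4} contains an example and further consequences. We conclude in Section \ref{sc5}.

\medskip
{\bf Notations}:
\begin{itemize}[itemsep=3pt]
\item $n(t):=N(t)-N(0)$ is the number of tokens issued by time $t$.
\item $\av{f_x}:=\int f_x\,m_0(dx)$ is the average over initial stakes $x$.
\item $x_+:=\max(x,0)$, and $f\sim g$ means $f/g\to1$.
\item $C$ is a positive constant that may change from line to line. It never depends on $T$ or on the choice of equilibrium.
\end{itemize}

\section{Problem formulation}\label{sc2}

\subsection{The model}
We recall the model of \cite{Tang26}. Throughout, $\beta,\eta,P_0>0$ and
\begin{equation}\label{eq:A}
N\in\mathcal C^1([0,\infty)),\qquad N'>0,\qquad N(t)\to\infty,\qquad N'(t)/N(t)\to0 .\tag{A}
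\end{equation}
This covers all the polynomial supplies in \cite{Tang26}. Let $Z(t)$ be the number of unstaked tokens. The total stake is $S:=N-Z$, and we assume $Z(0)\ge0$ and $\delta:=S(0)>0$. The expected price is $p=P_0-\eta(Z-Z(0))$, so
\begin{equation}\label{eq:SD}
S(t)=D(t)+\frac{p(t)}{\eta},\qquad D(t):=\delta+n(t)-\frac{P_0}{\eta}.
\end{equation}
The staking yield is $a:=N'/S$, and we write $A(t):=\int_0^ta$.

Except in Proposition \ref{prop:super}, the transaction cost is $L(x)=\rho x^2$. We multiply each miner's stake, trading rate and payoff by $K$. The initial stakes then have a distribution $m_0$ on $[0,\infty)$ with mean $\delta$. Let $\xmin$ and $\xmax\le\infty$ be the endpoints of its support. As in \cite{Tang26}, a miner takes $p$ and $a$ as given. She chooses a deterministic trading rate $\nu\in L^2$ to maximize
\begin{equation}\label{eq:J}
\begin{gathered}
e^{-\beta T}p(T)X(T)-\int_0^Te^{-\beta t}\Big(p\nu+\frac{\nu^2}{2kN'}\Big)dt\\
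\text{subject to }X'=\nu+aX,\quad X(0)=x,\quad X\ge0 .
\end{gathered}
\end{equation}
Denote the optimizer by $(\nu_x,X_x)$. An \emph{equilibrium} on $[0,T]$ is a continuous function $p>0$ such that $S>0$ and $p(t)=P_0+\eta\int_0^t\av{\nu_x}$.

Three comments relate this definition to \cite{Tang26}.
\begin{itemize}[itemsep=3pt]
\item For identical miners we have $X=S>0$, so the constraint is slack. The equilibria are then exactly the solutions with $p,S>0$ of the fixed-point equation \cite[(3.7)]{Tang26}, which we recall in \eqref{eq:fp}.
\item In \cite{Tang26} a miner is stopped when $X=0$, whereas we let her buy again. For $x>0$ this does not change her value, because mixing any strategy with a little of $\nu\equiv0$ keeps $X>0$. Hence our statements about all equilibria also cover the equilibria with stopping.
\item As in \cite[Section 3]{Tang26}, we impose no upper bound on holdings. If $m_0$ is the empirical distribution of $K$ stakes, then no miner holds more than $S$ tokens. If $N'\le\beta N$, then $S\le N$ by Lemma \ref{lem:apriori}.
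\end{itemize}

\subsection{The problem of one miner}
Define
\begin{equation}\label{eq:wVM}
\begin{gathered}
w(t):=p(t)e^{A(t)-\beta t},\qquad V(t):=k\int_0^tN'e^{\beta u-2A}du,\\
M(t):=\int_0^tw\,dV=k\int_0^tN'pe^{-A}du .
\end{gathered}
\end{equation}
Here $w(t)$ is the present value of one token staked from time $0$ to time $t$. We solve \eqref{eq:J} by taking a concave majorant, a device known as ironing \cite{Mye81}.

\begin{lemma}\label{lem:best}
Let $p>0$ and $a$ be continuous on $[0,T]$. For each $x\ge0$, the problem \eqref{eq:J} has a unique optimizer, and $\xi_x:=e^{-A}X_x$ satisfies
\[
\xi_x(t)=x+\int_0^t\lambda_x\,dV-M(t),
\]
where $\lambda_x$ has the following properties.
\begin{enumerate}[itemsep=3pt]
\item It is continuous and nonincreasing, with $\lambda_x\le\max w$ and $\lambda_x(T)=w(T)$.
\item It is constant on each interval where $\xi_x>0$, and $\lambda_x(t)=w(t)$ at each zero $t>0$ of $\xi_x$.
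\item $\lambda_x$ is nonincreasing in $x$, and $\xi_x$ is nondecreasing in $x$.
\item For $0<t<T$, $\lambda_x(t)$ is continuous in $(p,a)$ for the uniform norm.
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of $\xi=e^{-A}X$, the payoff is $w(T)\xi(T)-\int_0^T\big(w\xi'+\xi'^2/(2V')\big)dt$. Set
\begin{equation}\label{eq:ell}
\begin{aligned}
b(\lambda)&:=\max_{0\le u\le T}\{M(u)-\lambda V(u)\},\\
\ell_x(t)&:=\min_{\lambda\ge w(T)}\{\lambda V(t)+\max(x,b(\lambda))\}.
\end{aligned}
\end{equation}
Use $V$ as the time variable, so that $M$ has slope $w$. Then $\ell_x$ is the least concave majorant of $M$ that starts at $x$ and has all slopes at least $w(T)$. Let $\lambda_x$ be its slope, and let $\xi_x:=\ell_x-M\ge0$.

By minimality, $\lambda_x$ is constant on each interval where $\xi_x>0$, and it ends at $w(T)$ if $\xi_x(T)>0$. At a zero $t\in(0,T)$ of $\xi_x$ we have $\lambda_x(t-)\le w(t)\le\lambda_x(t+)$, and concavity forces equality. If $\xi_x(T)=0$, then $\lambda_x(T-)\le w(T)$, and again equality holds. Thus $\ell_x$ is differentiable, and for $0<t<T$ its slope is the unique minimizer in \eqref{eq:ell}. This minimizer is at most $\max w$, since $b$ vanishes beyond that value. We obtain (1), (2) and (4). For $x<x'$, the function $\max(x',b(\lambda))-\max(x,b(\lambda))$ is nonnegative and nondecreasing in $\lambda$, which gives (3).

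Finally, let $\xi_x+y$ be admissible. Integration by parts shows that its payoff exceeds that of $\xi_x$ by $\int y\,d\lambda_x-\int y'^2/(2V')\,dt$. The measure $d\lambda_x$ is nonpositive and is carried by the zeros of $\xi_x$, where $y\ge0$. So this difference is negative unless $y\equiv0$.
\end{proof}

Put $\Lambda:=\av{\lambda_x}$, and let $q:=\Lambda e^{\beta t-A}$ be the average shadow price of a token. Then $\av{\nu_x}=kN'(q-p)$, and the equilibrium condition becomes
\begin{equation}\label{eq:eq}
p'=\kappa N'(q-p),\qquad p(0)=P_0 .
\end{equation}
Note that $q>0$, $q(T)=p(T)$, and $\Lambda$ is nonincreasing. In equilibrium we also have
\begin{equation}\label{eq:Sprime}
S'=N'\big(1+k(q-p)\big),\qquad \av{\xi_x}=Se^{-A}.
\end{equation}

\section{The minimum of the total stake}\label{sc3}

If the miners regarded a token as worthless ($q=0$), the price would be $P_0e^{-\kappa n}$. Sales would exceed issuance until the price reached $1/k$, and the total stake would fall by exactly $\Delta$:
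\begin{equation}\label{eq:dump}
\min_{t\ge0}\Big\{D(t)+\frac{P_0}{\eta}e^{-\kappa n(t)}\Big\}=\delta-\Delta .
\end{equation}
When $\delta<\Delta$, define the date $t_c$ by
\begin{equation}\label{eq:tc}
N(t_c)=Z(0)+\frac{P_0-1/k}{\eta},\qquad\text{that is,}\qquad D(t_c)=-\frac1\kappa .
\end{equation}
Write $n_c:=n(t_c)$. The inequality $\delta<\Delta$ gives $\kappa n_c>\log(kP_0)>0$. So $t_c$ is well defined, and the minimum in \eqref{eq:dump} is attained before $t_c$. We also set
\[
\Phi(\sigma):=\frac{e^{-\kappa\sigma}-1+\kappa\sigma}{\kappa}.
\]
Here is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and $L(x)=\rho x^2$. An equilibrium exists for every $T>0$ and every $m_0$ with mean $\delta$. Choose any equilibrium for each $T$, and let $S_T$ be its total stake.

If $\delta>\Delta$, then $S_T\ge\delta-\Delta$ on $[0,T]$ for all $T$.

If $\delta<\Delta$, there are thresholds $0\le x_*<\delta<x_c<x^*$, given by \eqref{eq:thr} and depending on $m_0$ only through $\delta$, such that the following hold as $T\to\infty$.
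\begin{enumerate}[itemsep=3pt]
\item Outside any neighborhood of $t_c$, $S_T$ is bounded away from zero uniformly in $T\ge t_c$. Moreover, $\liminf\Gamma_T^2\min_{[0,T]}S_T\ge2\pi^2/\kappa$.
\item If $\xmax<x_c$, then
\begin{equation}\label{eq:main}
\min_{[0,T]}S_T\sim S_T(t_c)\sim\frac{2\pi^2}{\kappa\,\Gamma_T^2}.
\end{equation}
Moreover, for each $y\in\mathbb R$ and each $t\ge t_c$,
\begin{equation}\label{eq:shape}
\begin{gathered}
\Gamma_T^2\,S_T\Big(t_c+\frac{y}{\Gamma_T}\Big)\to\frac{2\pi^2}{\kappa}+\frac{\kappa}{2}N'(t_c)^2y^2,\\
S_T(t)\to\Phi\big(N(t)-N(t_c)\big).
\end{gathered}
\end{equation}
\item If $\xmax>x^*$, or if $\xmax>x_c$ and $\xmin\ge x_*$, then $\liminf\min_{[0,T]}S_T>0$.
\end{enumerate}
\end{theorem}

The mechanism behind \eqref{eq:main} is as follows. If $\xmax<x_c$, even the largest miner would sell out by time $t_c$, unless a token staked until $T$ has a present value $w(T)$ of order one. Discounting and the fall of the price reduce this value by a factor of about $e^{-\Gamma_T}$. So the cumulative yield $\int N'/S$ must be about $\Gamma_T$, and it can only be earned near $t_c$. A large miner prevents this, because she still holds stake at $t_c$ after selling as fast as is profitable.

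The next subsections prove the theorem.

\subsection{A priori bounds and existence}
By \eqref{eq:A}, we can fix $t_1>0$ such that $D\ge2N'/\beta$ on $[t_1,\infty)$, and the constants
\[
\overline P:=\max\Big\{P_0,\ \eta\sup_{t\ge0}\big(N'(t)/\beta-D(t)\big)\Big\},\qquad \overline\Lambda:=\overline Pe^{n(t_1)/\delta}
\]
are finite.

\begin{lemma}\label{lem:apriori}
Every equilibrium satisfies
\[
P_0e^{-\kappa n}\le p\le\overline P,\qquad w(T)\le\Lambda\le\overline\Lambda,\qquad A(T)\le\Gamma_T+\log(\overline\Lambda/P_0).
\]
On $[t_1,T]$ we have $w'/w\le-\beta/2$. If $N'\le\beta N$, then $S\le N$.
\end{lemma}

\begin{proof}
The lower bound on $p$ follows from \eqref{eq:eq} and $q>0$. Let $I$ be a component of $\{q>p\}$, and let $\tau$ be its right endpoint. Then $q(\tau)=p(\tau)$, because $q(T)=p(T)$. In the interior of $I$ we have $\lambda_0\ge\Lambda>w$, so $\xi_x\ge\xi_0>0$ for all $x$. Hence $\Lambda$ is constant on $I$, and
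\[
(q-p)'=(\beta-a)q-\kappa N'(q-p)\quad\text{on }I .
\]
The left derivative at $\tau$ is nonpositive, so $a(\tau)\ge\beta$. That is,
\begin{equation}\label{eq:tau}
S(\tau)\le N'(\tau)/\beta .
\end{equation}
By \eqref{eq:SD}, this gives $p(\tau)\le\overline P$ and $\tau<t_1$.

The price increases only on such intervals, so its maximum is attained at $0$ or at such a time $\tau$. Hence $p\le\overline P$. The minimum of $Z$ is attained at the same time, so \eqref{eq:tau} gives $Z\ge0$ if $N'\le\beta N$. On $[t_1,T]$ we have $p'\le0$ and $a\le N'/D\le\beta/2$, so $w'/w\le-\beta/2$.

If $q(0)\le P_0$, then $\Lambda(0)\le P_0$. Otherwise take the component $I$ containing $0$. On it $S\ge\delta$, so $\Lambda(0)=w(\tau)\le\overline\Lambda$. Finally, $P_0e^{A(T)-\Gamma_T}\le w(T)\le\Lambda(0)\le\overline\Lambda$.
\end{proof}

\begin{proposition}\label{prop:exist}
An equilibrium exists for every $T>0$.
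\end{proposition}

\begin{proof}
Fix $0<\varepsilon<\delta$ and $Q>\overline Pe^{n(T)/\varepsilon}$. Let $\mathcal K$ be the set of continuous $p$ with $P_0e^{-\kappa n}\le p\le Q$. For $p\in\mathcal K$, define $S$ by \eqref{eq:SD}, and compute $q$ from Lemma \ref{lem:best} with the truncated yield $a=N'/\max(S,\varepsilon)$. Let $\hat p$ solve
\[
\hat p'=\kappa N'\big(\min(q,Q)-\hat p\big),\qquad\hat p(0)=P_0 .
\]
The map $p\mapsto\hat p$ sends $\mathcal K$ into an equi-Lipschitz subset of $\mathcal K$. It is continuous by Lemma \ref{lem:best}(4) and dominated convergence. Schauder's theorem gives a fixed point $p$, and $p<Q$.

The proof of Lemma \ref{lem:apriori} applies to this fixed point. Indeed, $p'$ has the sign of $q-p$, and $aS\le N'$. Outside $\{q>p\}$ we have $q\le\overline P$. On a component of this set, $q(t)=p(\tau)e^{\int_t^\tau(a-\beta)}<Q$. So the truncation of $q$ is inactive.

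Suppose that $S$ reaches $\varepsilon$. Until it first does, $(\log S)'=(1+k(q-p))a\ge-k\overline Pa$. Therefore
\[
\log(\delta/\varepsilon)\le k\overline PA(T)\le k\overline P\big(\Gamma_T+\log(\overline\Lambda/P_0)\big).
\]
This fails for small $\varepsilon$. Then $S>\varepsilon$, and $p$ is an equilibrium.
\end{proof}

\subsection{The critical path}
In this subsection and the next, assume $\delta<\Delta$. A \emph{free path} is a solution of
\begin{equation}\label{eq:free}
p'=\kappa N'(q-p),\qquad q'=(\beta-N'/S)\,q,\qquad S=D+p/\eta,
\end{equation}
with $p,q,S>0$. An equilibrium follows a free path as long as no miner is at zero. Along a free path, $p$ and $q$ are bounded on bounded intervals, so the path continues until $S$ reaches zero. If that happens, then $A\to\infty$ and $q\to0$, because $S$ is Lipschitz.

\begin{lemma}\label{lem:comp}
Let $(\tilde p,\tilde q)$ be a free path, and let $(p,q)$ be a free path or an equilibrium. If $p\le\tilde p$ and $q\le\tilde q$ at some time, then these inequalities persist while both are defined. If moreover $q<\tilde q$ at that time, then $e^{\kappa n}(\tilde p-p)$ is strictly increasing afterwards.
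\end{lemma}

\begin{proof}
We have $(e^{\kappa n}(\tilde p-p))'=\kappa N'e^{\kappa n}(\tilde q-q)$. Also, $\tilde q/q$ is nondecreasing on any interval where $p\le\tilde p$, because there $\tilde a\le a$, and $qe^{A-\beta t}$ is nonincreasing. These two facts prove the lemma when $q<\tilde q$ initially. For the general case, increase the initial value of $\tilde q$ slightly and use continuous dependence.
\end{proof}

\begin{proposition}\label{prop:crit}
There is a unique $\lambda_c>0$ such that the free path $(p^\flat,q^\flat)$ started from $(P_0,\lambda_c)$ exists on $[0,t_c)$ and has $S^\flat(t_c-)=0$. It satisfies $\lambda_c\le P_0e^{2n_c/\delta}$. Every equilibrium with $T\ge t_c$ has $p\ge p^\flat$ on $[0,t_c)$.
\end{proposition}

\begin{proof}
Let $U$ be the set of $\lambda>0$ for which the free path from $(P_0,\lambda)$ exists on $[0,t_c]$. This set is open. Small $\lambda$ are not in $U$, by \eqref{eq:dump} and the bound $p\le P_0e^{-\kappa n}+\lambda e^{\beta t_c}$. Every $\lambda\ge P_0e^{2n_c/\delta}$ is in $U$: at a first time $t\le t_c$ with $S=\delta/2$, we would have $q\ge P_0>p$, and hence $S'>0$.

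Let $\lambda_c:=\inf U$. Its path reaches $S=0$ at some time $t_0\le t_c$. Suppose that $t_0<t_c$, and pick $t'\in(t_0,t_c)$. By \eqref{eq:tc}, there is $\varepsilon>0$ such that $kp>-\kappa D\ge1+2\varepsilon$ on $[0,t']$ along every free path. At some time $t''<t_0$, the path of $\lambda_c$ satisfies
\[
ke^{\beta t_c}q(t'')<\varepsilon,\qquad S(t'')<\varepsilon\big(N(t')-N(t_0)\big).
\]
The same inequalities hold for $\lambda\in U$ close to $\lambda_c$. For such $\lambda$ we get $S'\le-\varepsilon N'$ on $[t'',t']$, so $S(t')<0$. This is a contradiction, and therefore $t_0=t_c$. Uniqueness follows from the strict part of Lemma \ref{lem:comp}.

Now take an equilibrium with $T\ge t_c$. If $p\le p^\flat$ and $q\le q^\flat$ at some time, then Lemma \ref{lem:comp} gives $S(t_c)\le0$, which is impossible. So $(p-p^\flat)'>0$ whenever $p\le p^\flat$. Since $p(0)=p^\flat(0)$, the claim follows.
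\end{proof}

We call $(p^\flat,q^\flat)$ the \emph{critical path}, and mark the associated quantities by $\flat$. The thresholds in Theorem \ref{thm:main} are
\begin{equation}\label{eq:thr}
\begin{gathered}
x_c:=M^\flat(t_c)=k\int_0^{t_c}N'p^\flat e^{-A^\flat}dt,\qquad x^*:=k\overline Pn_c,\\
x_*:=\delta-\inf_{0\le t<t_c}\frac{S^\flat(t)e^{-A^\flat(t)}}{1-V^\flat(t)/V^\flat(t_c)} .
\end{gathered}
\end{equation}
Let us check their order. From \eqref{eq:free},
\begin{equation}\label{eq:budget}
S^\flat e^{-A^\flat}=\delta+\lambda_cV^\flat-M^\flat,\qquad\text{so}\qquad x_c=\delta+\lambda_cV^\flat(t_c)>\delta .
\end{equation}
Since $p^\flat$ lies below an equilibrium price, $p^\flat\le\overline P$ and $x_c<x^*$. The ratio in \eqref{eq:thr} is positive and continuous, and it equals $\delta$ at $t=0$. It tends to infinity as $t\to t_c$, because its numerator is $\int_t^{t_c}(w^\flat-\lambda_c)\,dV^\flat$ and $w^\flat\to\infty$. Hence $0\le x_*<\delta$.

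\subsection{Estimates near the critical date}
We now use $\sigma:=N(t)-N(t_c)$ as the time variable. Then $D=\sigma-1/\kappa$, and \eqref{eq:Sprime} becomes
\[
\frac{dS}{d\sigma}=\kappa(\sigma-S)+kq,\qquad\text{while}\qquad\frac{dA}{d\sigma}=\frac1S .
\]
Let $s$ be the total stake at time $t_c$. Solving the first equation gives
\begin{equation}\label{eq:duh}
S(\sigma)=\Phi(\sigma)+e^{-\kappa\sigma}\Big(s+k\int_0^\sigma e^{\kappa z}q(z)\,dz\Big).
\end{equation}
We show that the integral is negligible near $\sigma=0$ when $s$ is small. The cumulative yield is then given by the same integral as the passage time through a saddle-node bottleneck \cite[Section 4.3]{Str}.

\begin{proposition}\label{prop:neck}
Consider equilibria with $T\ge t_1$.
\begin{enumerate}[itemsep=3pt]
\item If $s$ is bounded away from zero, then so is $\min_{[0,T]}S$, and $A(t_1)$ is bounded.
\item Uniformly for $0\le t\le t_1$,
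\begin{equation}\label{eq:parab}
S=s+\frac{\kappa\sigma^2}{2}+O\big((\sqrt s+|\sigma|)^3\big).
\end{equation}
\item If $s\to0$, then $A(t_c)\to\infty$, $\min_{[0,T]}S\sim s$, and
\[
A(t_1)=\pi\sqrt{\frac{2}{\kappa s}}+O\Big(\log\frac1s\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $t_1>t_c$. Proposition \ref{prop:crit} and \eqref{eq:duh} give
\begin{equation}\label{eq:away}
S\ge S^\flat\ \text{ on }[0,t_c),\qquad S\ge\Phi(\sigma)+se^{-\kappa\sigma}\ \text{ on }[t_c,T].
\end{equation}
By Lemma \ref{lem:apriori}, $|S'|\le C$ on $[0,t_1]$. Together with \eqref{eq:away}, this proves (1).

Write $d:=\sqrt s+|\sigma|$. For $-n_c\le\sigma\le0$, the integral in \eqref{eq:duh} is nonpositive, so $S(\sigma)\le Cd^2$. Integrating $1/S$ from $-n_c$ gives
\begin{equation}\label{eq:Alow}
A(\sigma)\ge\frac{1}{Cd}-C,\qquad -n_c\le\sigma\le0 .
\end{equation}
On $[0,t_1]$ we have $q\le\overline\Lambda e^{\beta t_1-A}$, and $A$ is increasing. So for either sign of $\sigma$, we get $q(z)\le Ce^{-1/(Cd)}$ for all $z$ between $0$ and $\sigma$. The integral in \eqref{eq:duh} is therefore $O(de^{-1/(Cd)})=O(d^3)$. Expanding the other terms gives (2).

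Let $s\to0$. Then $A(t_c)\to\infty$ by \eqref{eq:Alow}. Fix a small $h>0$. On $|\sigma|\le h$, the estimate \eqref{eq:parab} gives
\[
S\ge s-Cs^{3/2},\qquad\frac1S=\frac{1}{s+\kappa\sigma^2/2}+O\Big(\frac1d\Big).
\]
On $|\sigma|\ge h$, $S$ is bounded away from zero by \eqref{eq:away}. Since $\int_{\mathbb R}(s+\kappa\sigma^2/2)^{-1}d\sigma=\pi\sqrt{2/(\kappa s)}$, we obtain (3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Existence is Proposition \ref{prop:exist}. The case $\delta>\Delta$ follows from $p\ge P_0e^{-\kappa n}$ and \eqref{eq:dump}. Assume $\delta<\Delta$. We proceed in five steps.

\smallskip\noindent
{\bf Step 1}. We prove (1). The first claim follows from \eqref{eq:away}. For the second, it suffices to consider a sequence of horizons along which $\min S_T\to0$. Then $s\to0$ by Proposition \ref{prop:neck}(1), and so $\min S_T\sim2\pi^2/(\kappa A(t_1)^2)$. Lemma \ref{lem:apriori} gives $A(t_1)\le\Gamma_T+C$, which proves the claim.

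\smallskip\noindent
{\bf Step 2}. We prove (2). The largest miner has $\xi_{\xmax}\ge\av{\xi_x}>0$, so $\lambda_{\xmax}\equiv w(T)$ and
\[
0<\xi_{\xmax}(t_c)=\xmax+w(T)V(t_c)-M(t_c).
\]
Since $p\ge p^\flat$, we have $A\le A^\flat$ and $M(t_c)\ge x_c$. Also $V(t_c)\le kn_ce^{\beta t_c}$. Therefore
\begin{equation}\label{eq:wT}
0<\frac{x_c-\xmax}{kn_ce^{\beta t_c}}\le w(T)\le\overline\Lambda .
\end{equation}
By Lemma \ref{lem:apriori} and \eqref{eq:wT}, the ratio $q/p=\Lambda/w$ is at most $C$ on $[0,t_1]$, and at most $Ce^{-\beta(T-t)/2}$ on $[t_1,T]$. By \eqref{eq:A}, $\max_{[0,T]}N'=o(N(T))$. Hence \eqref{eq:eq} gives
\[
\log\frac{p(T)}{P_0}=-\kappa n(T)+\kappa\int_0^T\frac qp\,N'dt=-\kappa n(T)+o(\Gamma_T).
\]
Together with \eqref{eq:wT}, this yields
\begin{equation}\label{eq:AT}
A(T)=\beta T-\log p(T)+\log w(T)\sim\Gamma_T .
\end{equation}
Since $S>D$, we have $A(T)-A(t_1)\le\log(D(T)/D(t_1))=o(\Gamma_T)$. Thus $A(t_1)\sim\Gamma_T\to\infty$. Proposition \ref{prop:neck} now gives $s\to0$, then \eqref{eq:main}, and then the first limit in \eqref{eq:shape}. The second limit follows from \eqref{eq:duh}, because $q\le\overline\Lambda e^{\beta t-A(t_c)}\to0$ on $[t_c,t]$.

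\smallskip\noindent
{\bf Step 3}. Suppose that (3) fails. Then there is a sequence of equilibria, indexed by $j$, with $T_j\to\infty$ and $s_j\to0$. Since $\lambda_x>0$ and $\xi_x\ge0$,
\[
s_j\ge\av{\xi_x(t_c)}\ge\av{(x-M_j(t_c))_+}.
\]
Consequently,
\begin{equation}\label{eq:xM}
\xmax\le\liminf_jM_j(t_c)\le x^* .
\end{equation}
This settles the case $\xmax>x^*$. From now on, $x_c<\xmax\le x^*$ and $\xmin\ge x_*$. Note that $\xmin<\delta$, because $\xmax>\delta$.

\smallskip\noindent
{\bf Step 4}. We follow the smallest miner and pass to the limit. Let $\tau_j$ be the last zero of $\xi_{\xmin}$ in $(0,t_c]$, with $\tau_j:=0$ if there is none. If $\tau_j>0$, then $\lambda_{\xmin}\le w(\tau_j)$ after $\tau_j$, and $\xi_{\xmin}\ge0$ forces $w'(\tau_j)\le0$. On the other hand,
\begin{equation}\label{eq:wprime}
w'/w=a-\beta+\kappa N'(q/p-1)>a-\beta-\kappa N' .
\end{equation}
So $S_j\ge N'/(\beta+\kappa N')$ at $\tau_j$. Since $|S_j'|\le C$ and $s_j\to0$, the times $\tau_j$ stay away from $t_c$.

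On $[\tau_j,t_c]$, the functions $\lambda_{\xmin}$ and $\Lambda$ are constant. Call their values $\mu_j$ and $\gamma_j\mu_j$, where $0<\gamma_j\le1$. If $\tau_j>0$, then $\mu_j=w_j(\tau_j)$. If $\tau_j=0$, then $\mu_jV_j(t_c)=M_j(t_c)-\xmin+o(1)$. In both cases $\mu_j$ is bounded above and away from zero, because $p^\flat\le p_j\le\overline P$ and $0\le A_j\le A^\flat$.

For $x\ge\xmin$, consider
\[
i_x:=\xi_x(t_c)+M_j(t_c)-\lambda_x(t_c)V_j(t_c),\qquad b_j:=i_{\xmin}.
\]
We have $b_j\ge\xmin$, since $\lambda_{\xmin}$ is nonincreasing. If $\xi_x$ has no zero in $(0,t_c]$, then $i_x=x$. Otherwise $\xi_x=\xi_{\xmin}$ from that zero on, because their difference is nonnegative and nonincreasing, and so $i_x=b_j$. In both cases $i_x\le b_j+(x-b_j)_+$.

Pass to a subsequence along which $p_j\to p$ uniformly on $[0,t_c]$ and $(\tau_j,\mu_j,\gamma_j,b_j)\to(\tau,\mu,\gamma,b)$. Then $p\ge p^\flat$ and $S(t_c)=0$. The functions $A_j$ converge locally uniformly on $[0,t_c)$, and $V_j,M_j$ converge uniformly on $[0,t_c]$. Write $M_c:=M(t_c)$. The definition of $b_j$ and the average of the bound on $i_x$ give
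\[
\mu V(t_c)=M_c-b>0,\qquad\gamma\mu V(t_c)\ge M_c-b-\av{(x-b)_+}.
\]
By \eqref{eq:xM}, $M_c\ge\xmax>x_c$. For $x\le M_c$, the ratio $(x-b)_+/(M_c-b)$ is nonincreasing in $b<M_c$. Hence
\begin{equation}\label{eq:gamma}
1-\gamma\le\frac{\av{(x-b)_+}}{M_c-b}\le\frac{\delta-\xmin}{M_c-\xmin}<\frac{\delta-\xmin}{x_c-\xmin}=:1-\gamma^\flat .
\end{equation}
Thus $0<\gamma^\flat<\gamma\le1$.

On $[\tau,t_c)$, the pair $(p,q)$ with $q:=\gamma\mu e^{\beta t-A}$ is a free path. If $q>q^\flat$ at some time in this interval, then Lemma \ref{lem:comp} would give $S(t_c)>0$. So $q\le q^\flat$, and
\begin{equation}\label{eq:r}
r:=q/p\le q^\flat/p^\flat=:r^\flat\quad\text{on }[\tau,t_c).
\end{equation}
The holdings $\xi_{\xmin}$ converge on $(\tau,t_c]$ to a function $\xi$ with
\[
\xi'=kN'pe^{-A}(r/\gamma-1),\qquad\xi(t_c)=0 .
\]
Moreover, either $\xi(\tau+)=0$, or $\tau=0$ and $\xi(0+)=\xmin$.

\smallskip\noindent
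{\bf Step 5}. We compare $\xi$ with the holdings of the same miner along the critical path, namely
\begin{equation}\label{eq:xiflat}
\xi^\flat:=S^\flat e^{-A^\flat}-(\delta-\xmin)\Big(1-\frac{V^\flat}{V^\flat(t_c)}\Big)=\xmin+\frac{\lambda_c}{\gamma^\flat}V^\flat-M^\flat .
\end{equation}
The second equality follows from \eqref{eq:budget}, and it gives $(\xi^\flat)'=kN'p^\flat e^{-A^\flat}(r^\flat/\gamma^\flat-1)$. The hypothesis $\xmin\ge x_*$ says exactly that $\xi^\flat\ge0$. Since $D<0$ on $[0,t_c)$, we also have
\begin{equation}\label{eq:small}
\eta e^{A^\flat}\xi^\flat\le\eta S^\flat<p^\flat .
\end{equation}
Put $\omega:=(p/p^\flat)e^{A^\flat-A}$ and $F:=\omega\xi^\flat-\xi$. Then $F(\tau+)\ge0$ in both cases of Step 4. Also $F(t_c-)=0$, because $0\le\omega\xi^\flat\le CS^\flat$. Since $a\le a^\flat$, we have $\omega'/\omega\ge-\kappa N'(r^\flat-r)$. Therefore, on $(\tau,t_c)$,
\[
F'\ge kN'pe^{-A}\Big[\frac{r^\flat}{\gamma^\flat}-\frac r\gamma-\frac{\eta e^{A^\flat}\xi^\flat}{p^\flat}(r^\flat-r)\Big].
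\]
By \eqref{eq:gamma} and \eqref{eq:r}, $r^\flat/\gamma^\flat-r/\gamma>(r^\flat-r)/\gamma\ge r^\flat-r\ge0$. With \eqref{eq:small}, this gives $F'>0$. This contradicts $F(\tau+)\ge0=F(t_c-)$, and (3) is proved. \qed

\section{An example and further consequences}\label{sc4}

Take the baseline parameters of \cite[Section 4]{Tang26}:
\[
N(t)=100+5t,\quad Z(0)=50,\quad K=10,\quad\rho=1,\quad\eta=0.15,\quad\beta=0.05 .
\]
Then $\delta=50$, $k=5$, $\kappa=0.75$ and $\Gamma_T=3.8\,T$. Since $N'\le\beta N$, the staking ratio stays in $(0,1]$. At the price $P_0=1$ used there, $\Delta\approx3.19$, so the total stake exceeds $46.8$ on every horizon. The condition $\delta<\Delta$ holds once $P_0$ exceeds about $8.45$. For $P_0=10$ and identical miners, Theorem \ref{thm:main} gives
\[
t_c=\frac{46}{15}\approx3.07,\qquad T^2\min_{[0,T]}S_T\to\frac{2\pi^2}{0.75\times3.8^2}\approx1.82 .
\]

For some parameters, the hypothesis $\xmin\ge x_*$ is automatic. Suppose that $\delta<\Delta$ and
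\[
\Phi\big(N(t)-N(t_c)\big)\le\frac{N'(t)}{\beta+\kappa N'(t)}\quad\text{on }[0,t_c].
\]
Formula \eqref{eq:duh} applies to the critical path with $s=0$, and gives $S^\flat\le\Phi$. By \eqref{eq:wprime}, $w^\flat$ is increasing, so $M^\flat$ is a convex function of $V^\flat$. The function \eqref{eq:xiflat} with $\xmin=0$ is then concave in $V^\flat$ and vanishes at both ends. Hence $x_*=0$, and $x_c$ is the exact threshold for every $m_0$.

\medskip
{\bf Transaction costs}: The next result shows that making trading cheaper can create the bottleneck. This happens exactly when the exchange could absorb the whole initial stake at a positive price.

\begin{corollary}
Assume \eqref{eq:A} and $\xmax<\infty$, and fix all parameters except $\rho$. If $P_0>\eta\delta$, then \eqref{eq:main} holds for all sufficiently small $\rho$. If $P_0\le\eta\delta$, then $\delta>\Delta$ for every $\rho$.
\end{corollary}

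\begin{proof}
We always have $\Delta<P_0/\eta$, and $\Delta\to P_0/\eta$ as $k\to\infty$. So it suffices to show that $x_c\to\infty$ as $k\to\infty$ when $P_0>\eta\delta$. In this proof, $C$ is independent of large $k$.

We have $n_c\to P_0/\eta-\delta>0$. Hence $t_c$, $\lambda_c$ and $p^\flat$ are bounded, and $q^\flat\le Ce^{-A^\flat}$. While $n\le n_c/2$, we have $p^\flat>-\eta D\ge\eta n_c/2$. Let $t'$ be the time at which $n=n_c/4$. Integrating the first equation of \eqref{eq:free} from $n=n_c/4$ to $n=n_c/2$ gives
\[
\eta n_c/2\le Ce^{-\kappa n_c/4}+Ce^{-A^\flat(t')}.
\]
Thus $A^\flat(t')\le C$ for large $k$, and $x_c\ge M^\flat(t')\ge k\eta n_c^2e^{-C}/8\to\infty$.
\end{proof}

Now let $L$ be even, $\mathcal C^1$, strictly convex and superlinear, and put $\psi:=K(L')^{-1}$. The fixed-point equation \cite[(3.7)]{Tang26} reads
\begin{equation}\label{eq:fp}
p'=\eta N'\psi(q-p),\qquad p(0)=P_0,\qquad q(t)=p(T)e^{\int_t^T(a-\beta)} .
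\end{equation}
Define
\[
\Delta_L:=\frac1\eta\int_0^{P_0}\Big(1-\frac1{\psi(u)}\Big)_+du,
\]
which equals $\Delta$ for quadratic costs. In that case, \eqref{eq:fp} has a solution with $S>0$ for all $T$, by Proposition \ref{prop:exist}. This can fail for higher powers.

\begin{proposition}\label{prop:super}
Assume \eqref{eq:A}, $\delta<\Delta_L$ and $\int_0^1du/\psi(u)<\infty$. The last condition holds for $L(x)=\rho|x|^m$ with $m>2$. If \eqref{eq:fp} has a solution with $S>0$ on $[0,T]$, with a price of any sign, then
\[
N(T)\le N(t_1)+\frac1\eta\int_0^{\overline P}\frac{du}{\psi(u)} .
\]
\end{proposition}

\begin{proof}
Suppose that $p(T)\le0$. Then $q\le0$ and $p'\le-\eta N'\psi(p)$. Let $p_c:=\psi^{-1}(1)$, which lies in $(0,P_0)$ because $\Delta_L>0$. When $p$ first reaches $p_c$, we have $\eta n\le\int_{p_c}^{P_0}du/\psi(u)$. At that time $S\le\delta-\Delta_L<0$, a contradiction.

So $p(T)>0$. Then $q>0$, and hence $p>0$. At the right endpoint of a component of $\{q>p\}$ we have $a\ge\beta$, as in Lemma \ref{lem:apriori}, so $p\le\overline P$. We may assume $T>t_1$. On $[t_1,T]$ we have $a<\beta$, so $v:=p-q$ satisfies
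\[
v'<-\eta N'\psi(v),\qquad v(T)=0 .
\]
Since $v'<0$ at every zero, $v>0$ on $[t_1,T)$. Dividing by $\psi(v)$ and integrating gives $\eta(N(T)-N(t_1))\le\int_0^{v(t_1)}du/\psi(u)$, and $v(t_1)\le\overline P$.
\end{proof}

In the example above with $P_0=10$, both $L(x)=x^4$ and $L(x)=x^8$ give $\int_0^{10}du/\psi(u)<1.2$. Hence $\Delta_L>58>\delta$, and the maximal horizon is finite.

\medskip
{\bf Staking profile}: We return to quadratic costs, and ask who ends up with the stake that is rebuilt after the bottleneck.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}(2), for large $T$ there is $\theta_T$ such that
\[
X_x(T)=e^{A(T)}(x-\theta_T)_+,\qquad\av{(x-\theta_T)_+}=e^{-(1+o(1))\Gamma_T}.
\]
In particular $\theta_T\to\xmax$, so each miner with $x<\xmax$ ends with no stake once $T$ is large.
\end{corollary}

\begin{proof}
Let $\theta_T:=b(w(T))$, and let the maximum defining it in \eqref{eq:ell} be attained at time $\tau$. The function $\lambda V(T)+b(\lambda)$ is nondecreasing in $\lambda$, so $\lambda=w(T)$ is a minimizer for $\ell_x(T)$. Using the same $\lambda$ to bound $\ell_x(\tau)$, we get
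\[
\xi_x(\tau)\le(x-\theta_T)_+\le\xi_x(T).
\]
Averaging, and using \eqref{eq:AT} and $D<S\le D+\overline P/\eta$, we obtain
\[
S(\tau)e^{-A(\tau)}\le S(T)e^{-A(T)}=e^{-(1+o(1))\Gamma_T}.
\]
It remains to show that $\tau=T$ for large $T$. The last display excludes $\tau=0$. If $0<\tau<T$, then $w(\tau)=w(T)\le\overline\Lambda$. As $w$ is strictly decreasing on $[t_1,T]$, this gives $\tau<t_1$, and so $A(\tau)\le C$. Then $S(\tau)$ is exponentially small in $\Gamma_T$, which contradicts \eqref{eq:main}.
\end{proof}

\section{Conclusion and discussions}\label{sc5}

With quadratic costs, the exploding yield keeps the total stake positive on every horizon, but it need not do so uniformly in the horizon. When $\delta<\Delta$ and $\xmax<x_c$, the stake nearly vanishes at the date \eqref{eq:tc}, at the rate \eqref{eq:main}. Since this date does not recede as $T$ grows, a longer planning horizon can endanger the chain at an early time.

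Some cases remain open. We have not treated the boundaries $\delta=\Delta$ and $\xmax=x_c$. If $\xmin<x_*$, the no-shorting constraint binds along the critical path, and we do not know the exact threshold within $[x_c,x^*]$. We make no claim of uniqueness; our statements hold for every equilibrium with positive price.

The result relies on two features of the model. First, price impact is linear and permanent, and outside demand does not grow, so the exchange can absorb only finitely many tokens at a positive price. Second, the miners take the yield as given even when the total stake is tiny. It would be interesting to know whether the bottleneck survives in the $K$-player game, where each miner accounts for her own effect on the yield.

\end{document}
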